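# Learning positive decomposable Markov networks in pseudo-independent domains: the exponent depends on interaction order, not cluster size

Claude

*Autonomous unpublished manuscript*

**Abstract** In a *pseudo-independent* domain, variables can be collectively dependent although small subsets of them look independent. Multi-link lookahead was proposed for learning such domains. We first show that it can fail badly. There are binary domains with $n$ variables and clusters of size three on which lookahead over fewer than $n/7$ links ends at divergence at least $n/125$, even with exact entropies.

We then give a method with a guarantee. Suppose that a distribution over $n$ variables with $d$ values is a product of factors of at most $t$ variables. Suppose also that it has an unknown junction tree in which every joint configuration of $t$ clusters has probability at least $\gamma>0$. Given $t$ and $\gamma$, we learn a decomposable Markov network in time polynomial in $(nd)^t$, $1/\gamma$ and $1/\varepsilon$. With high probability, all its probabilities are correct within a factor $e^{\varepsilon}$, and its largest cluster is at most twice as large as that of the unknown tree. Neither faithfulness nor a degree bound is assumed. In particular, Bayesian networks with a bounded number of parents, table entries bounded away from zero, and treewidth $O(\log n)$ can be learned in this form in polynomial time.

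**Keywords** Decomposable Markov networks · Pseudo-independence · Structure learning · Treewidth · Lookahead search

## 1. Introduction

We consider learning a decomposable Markov network (DMN) from data when the domain may be pseudo-independent (PI). Xiang and Lee (2006) ask for an algorithm that finds an approximate dependence structure in either case. Their algorithm adds several links at a time. Its appeal is that the exponent of the search cost depends on the amount of lookahead, while the clusters eventually built may be much larger.

Algorithms with accuracy guarantees have lacked this feature. Those designed for junction trees enumerate candidate separators, at a cost of $n^{\Theta(k)}$ for clusters of size $k$ (Narasimhan & Bilmes, 2004; Chechetka & Guestrin, 2007). Inference in the same model needs only tables of size $d^k$. Those designed for interactions among at most $t$ variables take time $n^{O(t)}$, but their bounds grow at least exponentially with the degree of a variable or with its total interaction strength (Hamilton, Koehler, & Moitra, 2017; Klivans & Meka, 2017). One cause with many effects is enough to make these bounds exponential in $n$.

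We show that both costs can be avoided in positive domains. Let $\gamma$ be a lower bound on the probabilities of configurations of $t$ clusters. Theorem 13 learns the domain in time polynomial in $(nd)^t$ and $1/\gamma$. Cluster size enters only through $\gamma$, and degree does not enter. For Bayesian networks (BNs) with a fixed bound on the number of parents and a fixed positive lower bound on table entries, the time is therefore polynomial in $n$ and the size of the largest junction tree table. An exponent $o(t)$ would give an $n^{o(t)}$ algorithm for sparse parity with noise.

The method maintains a set of variables whose interactions are already known. It tests one more variable by redrawing that variable together with the entire known set, using inference in the part of the network learned so far. An inequality for functions on junction trees shows that some variable always passes the test. The same inequality keeps errors from growing as the known set grows.

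Section 2 gives the background, and Section 3 proves the limitation of multi-link lookahead. Section 4 proves the inequality. Section 5 develops the test, and Section 6 presents the learning algorithm. Earlier work is discussed in Section 7.

## 2. Background

### 2.1. Chordal graphs and junction trees

Let $V$ be a set of $n\ge2$ variables, each with values in $\{0,\dots,d-1\}$, where $d\geq 2$. We write $x_A$ for the restriction of a configuration $x$ to $A\subseteq V$. Logarithms are natural.

A set of nodes is *complete* if its members are pairwise adjacent. A graph is *chordal* if every cycle of length at least four has a chord. The maximal complete sets of a chordal graph are the *clusters* of its junction forest.

A chordal graph has a *perfect order* $v_1,\dots,v_n$, in which each $v_j$ and its earlier neighbors form a complete set $F_j$. We write $V_j=\{v_1,\dots,v_j\}$ and $V_0=\emptyset$. A graph has *treewidth* less than $k$ if it has a chordal supergraph with clusters of size at most $k$. We use two algorithms for such graphs:

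1. A chordal supergraph with clusters of size at most $2k$ can be found in time $2^{O(k)}n^{O(1)}$ (Korhonen, 2021).
2. One with clusters of size at most $k$ can be found in time $2^{O(k^2)}n^{O(1)}$ (Korhonen & Lokshtanov, 2023).

Neither needs to be given $k$, since successive values can be tried.

A distribution *factorizes* over a graph if it is a product of nonnegative functions of complete sets. A DMN is a chordal graph with a distribution that factorizes over it. Junction tree propagation normalizes such a product, computes its cluster marginals and draws from it in time polynomial in the total table size.

For any distribution $P$ and chordal graph $G$, let $P_G$ be the DMN on $G$ with the cluster marginals of $P$. Its entropy satisfies

$$\mathrm{KL}(P\,\|\,P_G)=H(P_G)-H(P).$$

See Lauritzen (1996) and Xiang, Wong, and Cercone (1997) for these facts.

### 2.2. Interactions and pseudo-independence

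A function has *order* at most $t$ if it is a sum of functions of at most $t$ variables each. A *feature* is a pair $i=(J,a)$, where $1\le |J|\le t$ and $a\in\{1,\dots,d-1\}^J$. We call $J$ its *scope* and let $\phi_i(x)$ be the indicator of $x_J=a$. The number of features is $M\le(nd)^t$.

A function of order at most $t$ has a unique expansion $f=c_0+\sum_i c_i\phi_i$. By Möbius inversion,

$$c_{J,a}=\sum_{I\subseteq J}(-1)^{|J\setminus I|}f(a_I,0_{V\setminus I}). \tag{1}$$

For an example of pseudo-independence, take two independent fair bits and a noisy copy of their parity. Every pair is independent, but the triple is not. This is a *full PI* domain, and the logarithm of its distribution has order three.

### 2.3. Domains to be learned

**Definition 1.** A strictly positive distribution $P$ is *$(t,\gamma)$-regular with cluster size $k$* if the following hold.

1. The function $\ln P$ has order at most $t$.
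2. $P$ factorizes over a chordal graph $G^*$ whose largest cluster has size $k$.
3. Every configuration of a union of at most $t$ clusters of $G^*$ has probability at least $\gamma$.

The definition allows arbitrary cancellations among interactions, and hence allows PI subdomains. It implies $d^k\le1/\gamma$.

Write $P(x)\propto\exp(\theta^*\cdot\phi(x))$. The *dependence graph* of $P$ links two variables if they share the scope of a feature with $\theta_i^*\ne0$. By (1), it is a subgraph of $G^*$.

In a perfect order of $G^*$, the probability $P(x)$ is a product of $n$ conditional probabilities, each at least $\gamma$. Thus

$$P(x)\ge\gamma^n,\qquad |\theta_i^*|\le B:=2^t n\ln(1/\gamma). \tag{2}$$

**Proposition 2.** *Let $P$ be a BN in which each variable has at most $t-1$ parents and each table entry is at least $\delta>0$. If its moral graph has treewidth less than $k$, then $P$ is $(t,\delta^{tk})$-regular with cluster size at most $k$.*

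**Proof:** The tables are factors of at most $t$ variables, and their scopes are complete in the moral graph. For the third condition, consider any $s$ variables in topological order. Given the earlier ones, each takes each value with probability at least $\delta$. Every configuration of them therefore has probability at least $\delta^s$. □

## 3. Limitation of multi-link lookahead

The algorithm RML+ of Xiang and Lee (2006) starts from the empty graph. Each step adds at most $\mu$ links and preserves chordality. We consider its large-sample form, in which the score is the exact entropy $H(P_G)$.

Only three properties of the search are needed. Every step strictly lowers the entropy. A triple-link step takes the largest available decrease. Steps with more than three links are first tried after triple-link search has been exhausted.

**Theorem 3.** *For every $m\ge4$ there is a binary domain $P$ with $n=7m-1$ variables that is $(3,4^{-9})$-regular with cluster size three and has the following property. For every $\mu<m$, RML+ with exact entropies returns a graph $G$ with*

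$$\mathrm{KL}(P\,\|\,P_G)\ge n/125.$$

**Proof:** Let $L$ be the path $1,2,\dots,3m$ together with the $m$ *rungs* $\{u,3m+1-u\}$ for $1\le u\le m$. This graph is outerplanar and has no triangle.

Give each node $u$ an independent fair sign $x_u$. Give each edge $e=\{u,v\}$ the variable $y_e=x_ux_v\xi_e$. The noise signs $\xi_e$ are independent. They equal $-1$ with probability $1/4$ on the path and $1/3$ on the rungs.

Each *triple* $\{x_u,x_v,y_e\}$ is a full PI subdomain. The moral graph has treewidth two, so regularity follows from Proposition 2.

For a set $E$ of edges of $L$, let $G^E$ be the graph on all variables in which just the triples of $E$ are linked. Let $P^E$ be obtained from $P$ by replacing each $y_e$ with $e\notin E$ by an independent fair sign. Then $P^E$ factorizes over $G^E$.

Say that $x_u$, and each $y_e$ with $u\in e$, is *at* $u$. Call a set of variables *even* if it has an even number of members at every node. Call it *new* if it is even and contains some $y_e$ with $e\notin E$.

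Unless a set is new, the product of its variables has the same mean under $P$ and $P^E$. Such means determine marginal distributions. Hence, if a chordal graph $G\supseteq G^E$ has no complete new set, then

$$P_G=P^E. \tag{3}$$

Suppose that the current graph is $G^E$, with $E$ contained in the path. Consider a step of at most three links that completes a new set $X\ni y_e$, where $e\notin E$. The set $X$ has another member at each end of $e$, so $|X|\ge3$. Since $y_e$ is isolated in $G^E$, we also have $|X|\le4$.

If $|X|=4$, all three added links meet $y_e$. The other members then form a triangle of $G^E$, which is a triple and is even. This contradicts the evenness of $X$. So $|X|=3$. Since $L$ has no triangle, $X$ is the triple of $e$, and all three of its links are added.

Thus an improving step of at most three links adds exactly one triple. By (3), it lowers the entropy by $\ln2-H(\xi_e)$. A missing path triple can always be added, and gives a larger decrease than a rung. If $\mu\ge3$, the search therefore reaches $G^E$ with $E$ equal to the whole path.

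Every new set now contains a rung variable, and another member at each end of that rung. These two members have distance at least $m+1$ in $G^E$. Linking them closes a cycle on $b\ge m+2$ nodes with a shortest path between them.

A chordal graph on $b$ nodes with a spanning cycle has at least $2b-3$ links, as follows by splitting the cycle along a chord. Only $b-1$ links on these nodes are present in $G^E$. So any improving step needs at least $m$ links, and the search stops. The divergence is

$$m\left(\ln2-\tfrac13\ln3-\tfrac23\ln\tfrac32\right)>0.056\,m>n/125.$$

If $\mu<3$, the search returns the empty graph, whose divergence is larger. □

Every PI subdomain used in this construction has only three links. The obstacle is the number of further links needed to keep the graph chordal.

## 4. Cluster functions and their properties

A natural alternative is to estimate interactions first and triangulate afterwards. Interactions are usually estimated by predicting each variable from all the others.

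Variables of high degree defeat this approach. Take two linked binary causes, each with many noisy copies. Each cause equals the majority of its copies except with exponentially small probability. The link between the causes then has almost no effect on any such prediction.

In this section we show that interactions become visible when suitable sets of variables are allowed to vary together. Lemma 5 describes conditional expectations along a perfect order. Theorem 6 bounds the value of a function by its mean square. Corollary 7 turns this into a bound on interaction coefficients.

Fix a chordal graph $G^*$ and a perfect order of it.

**Definition 4.** An *$s$-cluster function* is a sum of functions, each of which depends on a union of at most $s$ complete sets of $G^*$. A $0$-cluster function is a constant.

Singletons are complete, so a function of order at most $t$ is a $t$-cluster function, whatever $G^*$ may be.

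**Lemma 5.** *Let $Q$ factorize over $G^*$. The following hold on its support.*

1. *The distribution of $x_{v_j}$ given $x_{V_{j-1}}$ depends only on $x_{F_j\setminus\{v_j\}}$.*
2. *If $f$ depends on a union of $s$ complete sets, then $E_Q[f\mid x_{V_j}]$ depends on a union of $s$ complete subsets of $V_j$.*

**Proof:** Two nodes are adjacent whenever they are joined by a path whose interior nodes come later than both. To see this, take a shortest such path. If it has interior nodes, its latest node has two earlier neighbors on the path. They are adjacent, so the path can be shortened.

Consequently the neighborhood $N(Y)\subseteq V_j$ of a component $Y$ of $G^*-V_j$ is complete. By factorization, these components are independent given $x_{V_j}$, and the conditional distribution of $x_Y$ depends only on $x_{N(Y)}$.

For the second statement, consider each of the $s$ complete sets $C$. If $C\subseteq V_j$, keep it. Otherwise $C\setminus V_j$ lies in one component $Y$, and $C\cap V_j\subseteq N(Y)$. Replace $C$ by $N(Y)$. The conditional expectation depends only on the resulting sets.

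For the first statement, let $Y$ be the component of $G^*-V_{j-1}$ that contains $v_j$. By the observation on paths, every node of $N(Y)$ is adjacent to $v_j$. □

**Theorem 6.** *Let $Q$ factorize over $G^*$, let $f$ be an $s$-cluster function, and let $Q(z)>0$. Then*

$$f(z)^2\le \frac{(n+1)^s\,E_Q[f^2]}{\min_A Q(z_A)},$$

*where $A$ ranges over unions of at most $s$ complete sets.*

**Proof:** We use induction on $s$, for all $Q$ simultaneously. The case $s=0$ is immediate. For $s\ge1$, put $D_0=E_Q[f]$ and

$$D_j=E_Q[f\mid x_{V_j}]-E_Q[f\mid x_{V_{j-1}}]\qquad(1\le j\le n).$$

These are martingale differences, so

$$f(z)=\sum_{j=0}^nD_j(z),\qquad E_Q[f^2]=\sum_{j=0}^nE_Q[D_j^2]. \tag{4}$$

We claim that, for $j\ge1$, fixing $x_{F_j}$ turns $D_j$ into an $(s-1)$-cluster function on the support of $Q$. By linearity, assume that $f$ depends on $s$ complete sets. By Lemma 5, the function $g=E_Q[f\mid x_{V_j}]$ depends on $s$ complete subsets of $V_j$.

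If none of them contains $v_j$, then $D_j=0$. Otherwise, those containing $v_j$ are subsets of $F_j$. Thus $g$ depends on $F_j$ and at most $s-1$ other complete sets. The function $E_Q[g\mid x_{V_{j-1}}]$ is an average over $x_{v_j}$ whose weights depend only on $x_{F_j\setminus\{v_j\}}$. It therefore depends on the same sets, which proves the claim.

Let $Q'=Q(\cdot\mid x_{F_j}=z_{F_j})$. This distribution factorizes over $G^*$ and gives $z$ positive probability. Let $A'$ range over unions of at most $s-1$ complete sets. The induction hypothesis gives

$$D_j(z)^2\le\frac{(n+1)^{s-1}E_{Q'}[D_j^2]}{\min_{A'}Q'(z_{A'})}
\le\frac{(n+1)^{s-1}E_Q[D_j^2]}{\min_{A'}Q(z_{A'\cup F_j})}
\le\frac{(n+1)^{s-1}E_Q[D_j^2]}{\min_AQ(z_A)}.$$

The final bound also holds for the constant $D_0$. By Cauchy–Schwarz, $f(z)^2\le(n+1)\sum_jD_j(z)^2$. The result follows from (4). □

Although $Q(z)$ may be exponentially small, the bound involves only marginals on $s$ clusters.

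The power of $n$ is optimal. For independent fair signs and fixed $s$, let $f$ be the sum of all monomials of degree at most $s$. There are $N=\Theta(n^s)$ of them. Then $E[f^2]=N$, while $f(1,\dots,1)^2=N^2$.

**Corollary 7.** *Let $P$ be $(t,\gamma)$-regular with graph $G^*$, and let $f=\sum_i c_i\phi_i$. If the scope of feature $i$ is not contained in $V_j$, then*

$$c_i^2\le\Lambda\,E_P\big[\mathrm{Var}_P(f\mid x_{V_j})\big],\qquad \Lambda:=\frac{4^t(n+1)^t}{\gamma}.$$

**Proof:** By Lemma 5, $h=f-E_P[f\mid x_{V_j}]$ is a $t$-cluster function. Its mean square is the expected variance in the statement. Theorem 6 gives $\max h^2\le(n+1)^tE_P[h^2]/\gamma$.

Choose $v\notin V_j$ in the scope of $i$, and pair the terms of (1) that differ only at $v$. The function $E_P[f\mid x_{V_j}]$ cancels in each pair. We may thus replace $f$ by $h$ in (1), which gives $|c_i|\le2^t\max|h|$. □

## 5. Evaluating a candidate variable

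This section shows how to extend a set of variables with known interactions. Lemma 9 provides a way to redraw these variables together with a candidate. Proposition 10 analyzes a convex score based on the redrawn cases. Lemma 11 bounds its sampling error. Proposition 12 shows that the resulting test accepts only accurate estimates and accepts at least one candidate.

From now on, $P$ is $(t,\gamma)$-regular with cluster size $k$, and $0<\varepsilon\le1$. Put

$$\Theta=[-B,B]^M,\qquad \tau=\frac{\varepsilon}{8M},\qquad
\kappa=\frac1{44\,dBM\Lambda},\qquad \eta=\frac{\kappa\tau^2}{25}.$$

These quantities can be computed without knowing $G^*$. By (2), $\theta^*\in\Theta$.

### 5.1. A score from redrawn cases

**Definition 8.** A set $U\subseteq V$ is *settled* by a vector $\tilde\theta$ if every feature $i$ whose scope meets $U$ satisfies

$$|\tilde\theta_i-\theta_i^*|<2\tau,\qquad\text{and}\qquad \theta_i^*=0\ \Rightarrow\ \tilde\theta_i=0.$$

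Suppose that $U$ is settled. Let $R(x_U\mid x_{V\setminus U})$ be proportional to $\exp(\sum_i\tilde\theta_i\phi_i(x))$, where the sum is over features whose scopes meet $U$. If $U$ is empty, let $R=1$.

Choose a candidate $u\notin U$, and put $W=U\cup\{u\}$. From a case $x$, form a *redrawn case* $y$ as follows. Keep the values outside $W$, draw $y_u$ uniformly, and then draw $y_U$ from $R$. The probability of this draw is

$$q(y)=\frac1d\,R(y_U\mid y_{V\setminus U}).$$

**Lemma 9.** *For every configuration $y$,*

$$q(y)\ge\frac{P(y_W\mid y_{V\setminus W})}{2d}\ge\frac{\gamma^n}{2d}.$$

*Redrawing a case and evaluating $q$ take time polynomial in $M$ and $1/\gamma$.*

**Proof:** The exponents defining $R$ and $P(\cdot\mid y_{V\setminus U})$ differ by at most $2\tau M\le1/4$. After normalization,

$$R(y_U\mid y_{V\setminus U})\ge e^{-1/2}P(y_U\mid y_{V\setminus U})\ge\tfrac12P(y_W\mid y_{V\setminus W}).$$

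The second inequality of the lemma follows from (2).

The scopes of the nonzero terms of $R$ are complete in $G^*$. They therefore define a graph on $U$ of treewidth less than $k$. Triangulate it with clusters of size at most $2k$ and use junction tree propagation. Each table has at most $d^{2k}\le\gamma^{-2}$ entries, and $2^{O(k)}=\gamma^{-O(1)}$. □

We score a parameter vector by how well it tells the original case from the redrawn one. Define

$$\lambda_\theta(x,y)=\theta\cdot(\phi(x)-\phi(y))-\ln q(x)+\ln q(y),$$

$$\Gamma(\theta)=E\,\ell(\lambda_\theta(x,y)),\qquad \ell(\lambda)=\ln(1+e^{-\lambda}),$$

where $x$ is drawn from $P$ and $y$ is its redrawn case. The score is convex in $\theta$.

**Proposition 10.** *Let $\theta\in\Theta$ and $f=(\theta-\theta^*)\cdot\phi$. Then*

$$\Gamma(\theta)-\Gamma(\theta^*)\ge\frac{E_P\big[\mathrm{Var}_P(f\mid x_{V\setminus W})\big]}{44\,dBM}.$$

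**Proof:** All sums below are over pairs $(x,y)$ that agree outside $W$. Write

$$\pi=P(x)q(y),\qquad \pi'=P(y)q(x),\qquad w=f(x)-f(y).$$

The pair has probability $\pi$, and $\lambda^*:=\lambda_{\theta^*}(x,y)=\ln(\pi/\pi')$. Hence

$$\ell'(\lambda^*)=-\frac{\pi'}{\pi+\pi'},\qquad \ell''(\lambda^*)=\frac{\pi\pi'}{(\pi+\pi')^2}.$$

Exchanging $x$ and $y$ exchanges $\pi$ and $\pi'$ and negates $w$. It follows that $\sum\pi\,\ell'(\lambda^*)w=0$, and that

$$\sum\pi\,\ell''(\lambda^*)w^2=\frac12\sum\frac{\pi\pi'}{\pi+\pi'}w^2\ge\frac14\sum\min(\pi,\pi')\,w^2.$$

By Lemma 9, both $\pi$ and $\pi'$ are at least $P(x)P(y_W\mid x_{V\setminus W})/(2d)$. The mean squared difference of two independent copies of a variable is twice its variance. Therefore

$$\sum\pi\,\ell''(\lambda^*)w^2\ge\frac1{4d}E_P\big[\mathrm{Var}_P(f\mid x_{V\setminus W})\big]. \tag{5}$$

Since $|(\ln\ell'')'|\le1$, Taylor's theorem gives

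$$\ell(\lambda+a)\ge\ell(\lambda)+\ell'(\lambda)a+\frac{\ell''(\lambda)a^2}{2e}\qquad\text{for }|a|\le1.$$

Put $\rho=2BM\ge1$, so that $|w|\le\rho$. By convexity and this inequality,

$$\Gamma(\theta)-\Gamma(\theta^*)\ge\rho\left[\Gamma\Big(\theta^*+\frac{\theta-\theta^*}{\rho}\Big)-\Gamma(\theta^*)\right]\ge\frac1{2e\rho}\sum\pi\,\ell''(\lambda^*)w^2.$$

Now apply (5) and $16e<44$. □

In particular, $\theta^*$ is an exact minimizer of the score, even though $\tilde\theta$ is only approximate. Earlier estimates are used only to redraw cases, and all coefficients are fitted afresh. Their errors therefore do not bias the new estimates.

### 5.2. Test for acceptance

Let $\zeta\in(0,1)$ be the permitted failure probability. Put

$$Z=1+BM+\ln(2d)+n\ln(1/\gamma),$$

$$K=\left\lceil\frac{9Z^2}{2\eta^2}\left(M\ln\Big(2+\frac{6BM}{\eta}\Big)+\ln\frac{2n^2}{\zeta}\right)\right\rceil.$$

Let $\hat\Gamma(\theta)$ be the average of $\ell(\lambda_\theta(x,y))$ over $K$ independent cases and their redrawn cases.

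**Lemma 11.** *With probability at least $1-\zeta/n^2$,*

$$|\hat\Gamma(\theta)-\Gamma(\theta)|\le\eta\quad\text{for all }\theta\in\Theta. \tag{6}$$

**Proof:** By Lemma 9, each term of the average lies in $[0,Z]$. Changing every coordinate of $\theta$ by at most $\eta/(3M)$ changes each term by at most $\eta/3$. A grid with at most $(2+6BM/\eta)^M$ points covers $\Theta$ at this distance. Hoeffding's inequality and a union bound give error at most $\eta/3$ at all grid points with the stated probability. □

The learner does not know which candidates can be estimated accurately. Algorithm 1 accepts a candidate only if moving any one of its coefficients raises the score noticeably, however the other coefficients are adjusted.

**Algorithm 1.** *TestVariable*

Input: a set $U$ settled by $\tilde\theta$, and a variable $u\notin U$.

1. Draw $K$ fresh cases, redraw them, and form $\hat\Gamma$.
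2. Find $\hat\theta\in\Theta$ with $\hat\Gamma(\hat\theta)\le\min_\Theta\hat\Gamma+\eta$.
3. For each feature $i$ whose scope contains $u$, minimize $\hat\Gamma$ to within $\eta$ over $\{\theta\in\Theta:|\theta_i-\hat\theta_i|\ge\tau\}$. Let $b_i$ be the value attained.
4. If every $b_i>\hat\Gamma(\hat\theta)+3\eta$, accept and return $\hat\theta$. Otherwise reject.

**Proposition 12.** *Suppose that (6) holds.*

1. *If $u$ is accepted, then $|\hat\theta_i-\theta_i^*|<\tau$ for every feature $i$ whose scope contains $u$.*
2. *If $u$ is the last variable outside $U$ in the fixed perfect order of $G^*$, then $u$ is accepted.*

**Proof:** (1) Suppose that $|\hat\theta_i-\theta_i^*|\ge\tau$ for such a feature. Then $\theta^*$ is feasible in step 3. Since $\theta^*$ minimizes $\Gamma$,

$$b_i\le\hat\Gamma(\theta^*)+\eta\le\Gamma(\hat\theta)+2\eta\le\hat\Gamma(\hat\theta)+3\eta.$$

So $u$ is rejected.

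(2) Write $u=v_{j+1}$. All later variables belong to $U$, so $V\setminus W\subseteq V_j$. Conditioning on more variables cannot increase an expected conditional variance. Proposition 10 and Corollary 7 therefore give

$$\Gamma(\theta)-\Gamma(\theta^*)\ge\kappa(\theta_i-\theta_i^*)^2 \tag{7}$$

for all $\theta\in\Theta$ and all features $i$ whose scopes contain $u$.

By (6) and step 2, $\Gamma(\hat\theta)-\Gamma(\theta^*)\le3\eta$. Thus (7) gives $|\hat\theta_i-\theta_i^*|\le\tau/2$. Every $\theta$ feasible in step 3 then has $|\theta_i-\theta_i^*|\ge\tau/2$. Using (6), (7) and step 2 again,

$$\hat\Gamma(\theta)\ge\hat\Gamma(\theta^*)+\frac{\kappa\tau^2}{4}-2\eta
\ge\hat\Gamma(\hat\theta)+\frac{25\eta}{4}-3\eta
>\hat\Gamma(\hat\theta)+3\eta.$$

So $u$ is accepted. □

## 6. Learning the network

### 6.1. Method and guarantee

Algorithm 2 settles the variables one at a time. It need not follow a perfect order, because Proposition 12 guarantees progress from any settled set.

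**Algorithm 2.** *LearnDMN*

Input: independent cases from $P$, and parameters $t,\gamma,\varepsilon,\zeta$.

1. Set $U:=\emptyset$ and $\tilde\theta:=0$.
2. While $U\ne V$, do:
   - Run TestVariable on the variables outside $U$ until some $u$ is accepted with a vector $\hat\theta$. Report failure if none is accepted.
   - For each feature $i$ whose scope contains $u$ and avoids $U$, set $\tilde\theta_i:=\hat\theta_i$ if $|\hat\theta_i|\ge\tau$, and leave it at zero otherwise.
   - Add $u$ to $U$.
3. Form the graph $\tilde G$ that links variables sharing the scope of a feature with $\tilde\theta_i\ne0$.
4. Triangulate $\tilde G$ by the first algorithm of Section 2.1. Return $\tilde G$ and the DMN of $\tilde P\propto\exp(\tilde\theta\cdot\phi)$.

We count arithmetic operations, exponentials, logarithms and random draws at unit cost.

**Theorem 13.** *There is an absolute constant $c$ with the following property. Let $P$ be $(t,\gamma)$-regular with cluster size $k$, and let $0<\varepsilon\le1$ and $0<\zeta<1$. With probability at least $1-\zeta$, Algorithm 2 uses at most*

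$$\left(\frac{(nd)^t}{\gamma\varepsilon}\right)^{c}\ln\frac2\zeta$$

*cases and operations, and its output has these properties.*

1. *The DMN has clusters of size at most $2k$. With $2^{O(k^2)}n^{O(1)}$ further operations for triangulation, size at most $k$ can be achieved.*
2. *For all disjoint $A,C\subseteq V$ and all configurations $x$,*
$$e^{-\varepsilon}\le\frac{\tilde P(x_A\mid x_C)}{P(x_A\mid x_C)}\le e^{\varepsilon}.$$
*In particular, $\mathrm{KL}(P\,\|\,\tilde P)\le\varepsilon$.*
3. *$\tilde G$ is a subgraph of the dependence graph of $P$. It equals that graph if every link lies in the scope of a feature with $|\theta_i^*|\ge\varepsilon$.*

**Proof:** The empty set is settled. Suppose that $U$ is settled and that (6) holds in each test of the next round. By Proposition 12, some $u$ is accepted, and its coefficients have errors below $\tau$. Thresholding leaves every zero coefficient at zero and gives errors below $2\tau$. Hence $U\cup\{u\}$ is settled.

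There are at most $n^2$ tests, and each uses fresh cases. By Lemma 11, the probability that a given test is the first to violate (6) is at most $\zeta/n^2$. With probability at least $1-\zeta$, the algorithm therefore ends with $V$ settled.

Property 3 now follows from Definition 8, since $2\tau<\varepsilon$. In particular $\tilde G\subseteq G^*$, so the two triangulation algorithms give property 1.

For every $x$, we have $|(\tilde\theta-\theta^*)\cdot\phi(x)|\le2\tau M=\varepsilon/4$. After normalization, $\tilde P(x)/P(x)$ lies between $e^{-\varepsilon/2}$ and $e^{\varepsilon/2}$. The same bounds hold for all marginals. Taking ratios gives property 2.

It remains to bound the cost. The quantities $M,B,\Lambda,Z$ and $1/\eta$ are bounded by fixed powers of $(nd)^t/(\gamma\varepsilon)$, and so is $K/\ln(2/\zeta)$. Lemma 9 bounds the cost of redrawing, and the same argument bounds the cost of the final tables.

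Each test minimizes a convex function over at most $2M+1$ boxes. The boxes have diameter at most $2B\sqrt M$, and the gradient has norm at most $\sqrt M$. Projected gradient descent reaches accuracy $\eta$ in $O(B^2M^2/\eta^2)$ iterations, each costing $O(KM)$ operations. □

### 6.2. Bayesian networks and the exponent

Proposition 2 and Theorem 13 give the following result, since $d\le1/\delta$.

**Corollary 14.** *Let $P$ be a BN with at most $t-1$ parents per variable, table entries at least $\delta>0$, and moral graph of treewidth less than $k$. Given these bounds, a DMN with the guarantees of Theorem 13 can be learned in time*

$$(n/\delta^k)^{O(t)}\,\varepsilon^{-O(1)}\ln(2/\zeta).$$

*For fixed $t$ and $\delta$, this is polynomial in $n$ and the table size $d^k$. It is polynomial in $n$ when $k=O(\log n)$.*

The number of children of a variable is unrestricted, and no topological order is given. The corollary applies in particular to the domains of Theorem 3.

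The dependence on $t$ cannot be improved to $n^{o(t)}$ without new algorithms for noisy parity. We recall the argument of Bresler, Gamarnik, and Shah (2014) and Klivans and Meka (2017). Let the variables be independent fair bits, except for one that equals the parity of $t-1$ unknown others with probability $3/4$. This domain is $(t,4^{-t})$-regular.

Flipping one of these $t$ bits changes the probability of a configuration by a factor of three, while flipping another bit leaves it unchanged. Property 2 with $\varepsilon=1/4$ thus identifies the parity. A bound of $n^{o(t)}\gamma^{-O(1)}$ at this accuracy would solve sparse parity with noise in time $2^{O(t)}n^{o(t)}$, which is conjectured to be impossible.

## 7. Related work

Chow and Liu (1968) solved the learning problem for trees. Srebro (2003) showed that maximizing likelihood is NP-hard for larger treewidth. Narasimhan and Bilmes (2004) and Chechetka and Guestrin (2007) gave learning guarantees for bounded treewidth under strong connectivity conditions. They need no separate bound on interaction order and no lower bound on probabilities, but their running times have cluster size in the exponent of $n$. Bhattacharyya et al. (2024) learn networks with a chordal skeleton and bounded in-degree when the skeleton is given.

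Abbeel, Koller, and Ng (2006), Bresler (2015), and Hamilton, Koehler, and Moitra (2017) learn models of bounded degree without restricting treewidth. Klivans and Meka (2017) replace degree by total interaction strength. Chandrasekaran and Klivans (2024) go beyond that restriction for models with random coefficients. Gaitonde, Moitra, and Mossel (2024) remove interaction order from the exponent by observing a dynamics instead of independent cases. To our knowledge, no earlier algorithm is polynomial for the class in Corollary 14 with logarithmic treewidth.

Multi-link search for PI domains was developed by Xiang, Wong, and Cercone (1997), Hu and Xiang (1997), and Xiang and Lee (2006). The last paper shows how to evaluate a step locally. Theorem 3 concerns the outcome of the search and does not affect those evaluation results. Auvray and Wehenkel (2008) prove that single-link additions and deletions reach a minimal chordal independence map in the large-sample limit, provided that the domain is faithful to an undirected graph.

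Several ingredients of our method have precedents:

- The score is a ranking form of noise-contrastive estimation (Gutmann & Hyvärinen, 2010; Ma & Collins, 2018).
- Estimation from conditional distributions goes back to Besag (1975), and Bradley and Guestrin (2012) analyze it for blocks of variables.
- Ghoshal and Honorio (2017) learn Gaussian networks by removing terminal variables one at a time.
- Kelner et al. (2021) exploit low treewidth to precondition sparse Gaussian regression.
- For independent variables, inequalities like Theorem 6 follow from standard orthogonal expansions.

Our contribution is the inequality for junction trees with unrestricted degrees, and its use to certify progress along an unknown order without accumulating error.

## 8. Conclusion

Small PI subdomains do not ensure that a small lookahead will succeed. Positive domains can nevertheless be learned with an exponent of $n$ that depends only on interaction order. For BNs with boundedly many parents and table entries bounded away from zero, learning a DMN then costs only polynomially more than junction tree inference. The learned model answers every conditional query with small relative error, whether or not the domain is PI.

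The guarantee assumes that all variables are observed and that the data come from a regular domain with known bounds $t$ and $\gamma$. It does not cover deterministic relations. The polynomial has not been optimized, its degree is large, and we report no experiments. It remains open whether the dependence on $n$ can be reduced to $n^{t+O(1)}$, about the cost of examining each set of $t$ variables once.
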